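\documentclass[10pt,conference]{IEEEtran}
\usepackage{times,amssymb,amsmath,cite,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cA}{{\mathcal A}}

\begin{document}

\title{The Length of Chaining over Abelian Groups and an Application to Sets without Long Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chaining merges $K$ source codes into one universal code, using $t$ blocks and raising the rate by a factor $1+\Delta$. For chaining by shifts in an arbitrary abelian group, with arbitrary decoding orders, we prove that the smallest $t$ satisfies
$$
\log\frac tK=(1+o(1))\min_{d\ge2}\Big\{\frac{2\log K}{d-1}+d\log\frac1\Delta\Big\}
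$$
when $K\ge3$ and $\log(1/\Delta)/\log\log K\to\infty$. The converse rests on a lower bound for sumsets. As an application, we show that Behrend's construction of subsets of $\{1,\dots,M\}$ without nontrivial solutions of $x_1+\dots+x_n=ny$ is optimal, including the leading constant in the exponent of the density, when $n\le M$ and $\log n/\log\log M\to\infty$.
\end{abstract}

\section{Introduction}
A polar code \cite{Arikan09} is tailored to one channel or source, and under successive cancellation decoding it generally falls short of the compound capacity of a class \cite{HKU09}. Hassani and Urbanke \cite{HU13} and {\c S}a{\c s}o{\u g}lu and Wang \cite{SW13} restored universality by linking many code blocks together. Ye and Barg \cite{YB14} gave a version of this \emph{chaining} for source coding with side information that uses the component codes as black boxes, and they raised the problem of minimizing its length. For $K$ decoders and relative rate loss $\Delta$, their best arrangement takes about $(\lceil\log K\rceil/\Delta)^{\lceil\log K\rceil}$ blocks. They did not prove a converse outside their family of tree arrangements.

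A similar device appears in zero-error information theory, in the work of Gargano, K\"orner, and Vaccaro \cite{GKV94}. Its length governs the bounds on the product dimension of graphs in \cite{AA20,SVW23}, and a nearly linear bound for the product dimension problem of \cite{SVW23} was recently obtained in \cite{FPT26}.

The scheme of \cite{YB14} adds up shifted copies of the component encodings, the shifts being vertices of a cube. Here we allow any shifts in any abelian group, and any decoding orders. Our main result, Theorem \ref{main}, gives the optimal exponent of the length in this class for $K\ge3$ and $\Delta$ smaller than every fixed power of $1/\log K$. If also $\Delta=K^{-o(1)}$, the optimal number of blocks is
$$
K\cdot2^{(2\sqrt2+o(1))\sqrt{\log K\log(1/\Delta)}}.
$$
The scheme that attains it uses Behrend's idea of lattice points in convex position \cite{Behrend46}. Our contribution is the converse, which shows that no group and no choice of shifts can do better.

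The converse has a consequence in additive combinatorics. Behrend's construction gives a subset of $\{1,\dots,M\}$ with no nontrivial solution of $x_1+\dots+x_n=ny$, and it is an old question how close it is to optimal. For fixed $n$, density bounds of the form $\exp(-c(\log M)^\alpha)$ with $\alpha<1/2$ were proved by Schoen and Sisask \cite{SS16} for $n\ge3$ and by Kelley and Meka \cite{KM23} for $n=2$. For $n=2$, Behrend's constant is not the best possible \cite{EHPS24}. We prove that both the shape of Behrend's exponent and its constant are correct once $n\le M$ exceeds every fixed power of $\log M$ (Theorem \ref{behrend}). Our method does not reach fixed $n$.

The closest earlier work known to us is the solution of the Erd\H{o}s--Straus problem on non-averaging sets by Pham and Zakharov \cite{PZ24}. They use a structure theorem for subset sums to pass to a lattice of bounded dimension, and then run a density increment based on approximate convex position. We use a density increment of the same geometric kind, and the exponent it produces in dimension $d$ is the one in Andrews' theorem on lattice polytopes \cite{Andrews63}. In our range the dimension is unbounded. We therefore use no structure theorem, and construct approximate supporting hyperplanes directly inside the group.

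Section \ref{sec:2} states the problem and gives the coding scheme. Section \ref{sec:3} contains two simpler converses that also apply to fixed $\Delta$: one for all black-box schemes, and one for shifts in convex position. Section \ref{sec:4} proves the sharp converse, and Section \ref{sec:5} applies it to sets of integers.

\section{Problem Statement and Coding Scheme}\label{sec:2}
\subsection{Problem Statement and Preliminaries}
Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. For a subset $V$ of an abelian group, $mV$ is the set of sums of $m$ elements of $V$, with repetitions allowed. Note that $|mV|$ is nondecreasing in $m$. We use the Pl\"unnecke--Ruzsa inequality (see \cite{Petridis12}): for finite nonempty sets $A,B$ and integers $k,l\ge0$,
\begin{equation}\label{PR}
|A+B|\le\alpha|A|\ \Longrightarrow\ |kB-lB|\le\alpha^{k+l}|A|.
\end{equation}

Let $X$ be a memoryless source over $\cX={\mathbb F}_q$, and let decoder $k\in[K]$ observe side information $Y_k$. For each $k$ we are given an encoder $f_k:\cX^N\to\cX^{NR}$, and a decoder $g_k$ that recovers $X^{1:N}$ from $f_k(X^{1:N})$ and $Y_k^{1:N}$ with error probability at most $P_e$. We want one encoder that serves all the decoders.

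\begin{definition}\label{def:scheme}
Let $0<\Delta<1/2$. A $(K,t,\Delta)$ \emph{group scheme} consists of an abelian group $G$, a set $I\subset G$ of size $t$, a set of $K$ shifts $V=\{v_1,\dots,v_K\}\subset G$, and linear orders $\prec_1,\dots,\prec_K$ on $I$, such that
\begin{equation}\label{rate}
|I+V|\le(1+\Delta)t
\end{equation}
and, for all $i\in I$ and $k'\ne k$,
\begin{equation}\label{order}
i+v_k-v_{k'}\in I\ \Longrightarrow\ i+v_k-v_{k'}\prec_k i.
\end{equation}
The smallest $t$ for which such a scheme exists is denoted by $t^*(K,\Delta)$.
\end{definition}

The encoder splits the source sequence into blocks $x[i]\in\cX^N$, $i\in I$, and sends
\begin{equation}\label{enc}
c_j=\sum_{k:\,j-v_k\in I}f_k(x[j-v_k]),\qquad j\in I+V.
\end{equation}
Decoder $k$ visits the blocks in the order $\prec_k$. When it reaches block $i$, condition \eqref{order} says that it has already decoded every other block entering $c_{i+v_k}$. It subtracts their contributions, obtains $f_k(x[i])$, and applies $g_k$. The resulting code has length $tN$ and rate at most $(1+\Delta)R$. By the union bound, each decoder errs with probability at most $tP_e$.

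The balanced tree of \cite{YB14} for $K=2^D$ is the group scheme in which $G=\Z^D$, $V=\{0,1\}^D$, $I$ is a box, and the orders are lexicographic with suitable signs.

For real $n>1$ put
\begin{equation}\label{Phi}
\Phi(K,n)=\min_{d\ge2}\Big\{\frac{2\log K}{d-1}+d\log n\Big\},
\end{equation}
where $d$ ranges over the integers. Clearly,
\begin{equation}\label{Phiprop}
\begin{gathered}
2\log n\le\Phi(K,n)\le2\log K+2\log n,\\
\Phi(K,n')\ge\frac{\log n'}{\log n}\,\Phi(K,n)\quad(1<n'\le n).
\end{gathered}
\end{equation}

\begin{theorem}\label{main}
For every $\gamma>0$ there is a constant $C$ such that for all $K\ge3$ and $\Delta\le(C\log K)^{-C}$,
$$
1-\gamma\le\frac{\log\big(t^*(K,\Delta)/K\big)}{\Phi(K,1/\Delta)}\le1+\gamma.
$$
\end{theorem}

If $\log n=o(\log K)$, then $\Phi(K,n)$ is asymptotic to $2\sqrt{2\log K\log n}$, which gives the formula in the Introduction. If $n\ge K$, the minimum in \eqref{Phi} is attained at $d=2$.

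\subsection{Informal description}
Suppose that the shifts are the vertices of a lattice polytope in $\R^d$. Decoder $k$ can then sweep through $I$ with a hyperplane that supports the polytope at $v_k$. There are two costs. Condition \eqref{rate} forces $I$ to be about $1/\Delta$ times wider than the polytope in each of the $d$ directions, which gives the term $d\log(1/\Delta)$. Also, the polytope contains about $K^{2/(d-1)}$ lattice points per vertex, which gives the other term in \eqref{Phi}.

To see where the second cost comes from, cut the surface of the polytope into $\theta^{d-1}$ caps of relative thickness $\theta^{-2}$. The cone over each cap can be sliced into about $\theta^2$ disjoint layers, each resembling the cap. Passing to a typical cap thus divides the number of vertices by $\theta^{d-1}$ and the volume per vertex by $\theta^2$. We repeat this until one vertex remains.

In a general group scheme there is no polytope and no dimension to start from. Most of the converse is devoted to recovering both from \eqref{rate} and \eqref{order}.

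\subsection{Formal description of the coding scheme}
\begin{proposition}\label{ach}
For all $K\ge2$, $0<\Delta<1/2$, and integers $d\ge2$, there is a $(K,t,\Delta)$ group scheme with
$$
t\le(12d/\Delta)^d\,K^{1+2/(d-1)}.
$$
\end{proposition}
\begin{proof}
Let $G=\Z^d$ and $b=\lceil K^{1/(d-1)}\rceil$. Label the decoders by distinct vectors $w\in\{0,\dots,b-1\}^{d-1}$, and put $v_w=(w,\|w\|^2)$, where $\|\cdot\|$ is the Euclidean norm. The linear function $\psi_w(x,z)=2\langle w,x\rangle-z$ satisfies
$$
\psi_w(v_w-v_{w'})=\|w-w'\|^2>0\qquad(w'\ne w).
$$
So \eqref{order} holds if decoder $w$ lists $I$ by decreasing values of $\psi_w$, breaking ties arbitrarily.

Let $r=\lceil2d/\Delta\rceil\le3d/\Delta$. Take for $I$ a box with $rb$ points on each of its first $d-1$ sides and $r(d-1)b^2$ points on the last. Then
$$
|I+V|/|I|\le(1+1/r)^d\le e^{\Delta/2}\le1+\Delta.
$$
Finally, $t=r^d(d-1)b^{d+1}$, and the bound follows from $b\le2K^{1/(d-1)}$ and $2(d-1)\le2^d$.
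\end{proof}

\section{Length Optimization at Fixed Rate Loss}\label{sec:3}
\subsection{Arbitrary black-box schemes}
We first drop the group structure. Regard the values $f_k(x[i])$ as a $K\times t$ table $U$ over a finite alphabet $\cA$, $|\cA|\ge2$. In a \emph{black-box scheme}, the message is any function of $U$ taking at most $|\cA|^{(1+\Delta)t}$ values. Each decoder $k$ has a fixed order $\prec_k$ on the columns. For every table and every $i$, the entry $U_{k,i}$ must be determined by the message and the columns that precede $i$ in $\prec_k$. Every group scheme is a black-box scheme.

\begin{proposition}\label{bb}
Let $K\ge2$, $0<\Delta<1/2$, and $H_K=\sum_{j\le K}1/j$. Every black-box scheme has
$t\ge K(H_K-1)/\Delta$.
\end{proposition}
\begin{proof}
Let $U$ be uniformly distributed, let $Z$ be the message, and measure information to base $|\cA|$. List the columns as $i_1,\dots,i_t$. Let $\nu_l$ be the number of $k$ for which $i_l$ is the $\prec_k$-first among $i_l,\dots,i_t$. Given $Z$ and the columns $i_1,\dots,i_{l-1}$, at least $\nu_l$ entries of column $i_l$ are determined. By the chain rule,
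$$
(1+\Delta)t\ge I(Z;U)\ge\textstyle\sum_l\nu_l.
$$
Put $r=\min(t,K)$. Take the first $t-r$ columns in the order $\prec_1$, and the remaining ones in a uniformly random order. Averaging gives $(1+\Delta)t\ge t-r+KH_r$.

If $t<K$, the right-hand side is $KH_t\ge tH_K\ge3t/2$, because $H_j/j$ decreases. This contradicts $\Delta<1/2$. Hence $r=K$, and the claim follows.
\end{proof}

Together with Proposition \ref{ach}, this shows that for fixed $\Delta<1/2$ the optimal number of blocks is $K^{1+o(1)}$ among all black-box schemes. We do not know whether Theorem \ref{main} extends to this larger class.

\subsection{Shifts in convex position}
A finite set $V\subset\Z^D$ is in \emph{convex position} if each of its points is a vertex of its convex hull. The shifts of the balanced tree of \cite{YB14} and those of Proposition \ref{ach} have this property. The next bound does not depend on $D$, and its proof is a model for Section \ref{sec:4}.

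\begin{theorem}\label{convex}
There is an absolute constant $c>0$ such that every group scheme with $K\ge2$ shifts in convex position and $\Delta\le10^{-5}$ satisfies
$$
\log(t/K)\ge c\sqrt{\log K\log(1/\Delta)}.
$$
\end{theorem}

For fixed $\Delta$, Proposition \ref{ach} with $d\approx\sqrt{\log K/\log\log K}$ matches this exponent up to a factor $O(\sqrt{\log\log K})$.

\begin{lemma}\label{cap}
Let $V$ be in convex position, $|V|\ge6$, and let $h\ge2$ and $s\ge2h$ be integers. If $|sV|\le\beta|V|$, then some $V'\subseteq V$ satisfies
$$
|V'|\ge\frac{|V|}{45\beta^3},\qquad|(s-h)V'|\le\frac{15\beta}{h}|V'|.
$$
\end{lemma}
\begin{proof}
Put $S=2(s-1)>s$. By \eqref{PR} with $A=V$ and $B=(s-1)V$, the expression $Sv-o$ takes at most $|2B-B|\le\beta^3|V|$ values for $v,o\in V$. Hence at least half of the pairs $(v,o)$ give a value that has at least $|V|/(2\beta^3)$ such representations. Fix $o$ so that this happens for at least half of the $v$. For each of these $v$, there are at least $|V|/(2\beta^3)$ points $y\in V$ with
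\begin{equation}\label{close}
S(v-y)=o-b\quad\text{for some }b\in V.
\end{equation}
If $y=o$, then $Sv+b=(S+1)o$, so $v=o$ by convex position.

For $y\ne o$ choose an affine function $\ell_y$ that is nonnegative on $V$ and has $\ell_y(y)=0$, $\ell_y(o)=1$. Then \eqref{close} implies $\ell_y(v)\le1/S$. By sampling $\lceil2\beta^3\rceil$ points $y$ at random, we find functions $\ell_1,\dots,\ell_J$ of this kind, $J\le3\beta^3$, for which the sets
$$
V_j=\{v:\ \ell_j(v)\le1/S,\ \ell_{j'}(v)>1/S\text{ for all }j'<j\}
$$
have total size at least $(1-1/e)(|V|/2-1)\ge|V|/5$.

The subsets $io+(s-i)V_j$ of $sV$, for $0\le i<h$ and $j\in[J]$, are pairwise disjoint. Indeed, the total of $\ell_j$ over $s$ summands depends only on their sum. On the set indexed by $(i,j)$ this total is at most $i+(s-i)/S<i+1$. On the set indexed by $(i',j')$ it is at least $i+1$ if $i'>i$, and it exceeds $i+(s-i)/S$ if $i'=i$ and $j'>j$.

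It follows that $\sum_j|(s-h)V_j|\le\beta|V|/h$. Choose $V'=V_j$ with probability proportional to $|V_j|$. Each of the two required inequalities fails with probability at most $1/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{convex}]
Let $B=t/K$, $h=\lfloor1/\Delta\rfloor$, and let $L$ be the least integer with $\Delta^{-L/2}>B$. Proposition \ref{bb} gives $B\ge1/(2\Delta)$, so $1\le L\le4\log B/\log(1/\Delta)$. By \eqref{PR}, for $s=(L+1)h$ we have $|sV|\le\beta K$ with $\beta=e^{L+1}B$.

Suppose that $K\ge6(45\beta^3)^L$. Then Lemma \ref{cap} can be applied $L$ times in succession, which gives $1\le(15/h)^L\beta$. Since $h\ge15e^2\Delta^{-1/2}$, we get $B\ge\Delta^{-L/2}$, a contradiction. Therefore
$$
\log K=O(L\log\beta)=O\big((\log B)^2/\log(1/\Delta)\big).\qedhere
$$
\end{proof}

\section{A Generalization to Arbitrary Abelian Groups and Decoding Orders}\label{sec:4}
In a general group scheme, convex position is replaced by the following property.

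\begin{definition}
A finite subset $V$ of an abelian group is \emph{$n$-convex} if the equation $x_1+\dots+x_n=ny$, with $x_1,\dots,x_n,y\in V$, has only the trivial solutions $x_1=\dots=x_n=y$.
\end{definition}

Adding copies of $y$ to both sides shows that an $n$-convex set is $m$-convex for all $m\le n$. Its subsets are also $n$-convex.

\begin{proposition}\label{reduce}
In a $(K,t,\Delta)$ group scheme, for every positive integer $n<1/\Delta$, the set $V$ is $n$-convex and $|nV|\le et$.
\end{proposition}
\begin{proof}
By \eqref{PR}, $|nV|\le(1+\Delta)^nt\le et$. Suppose that there is a nontrivial solution. After cancelling the terms equal to $y=v_k$, we have $\sum_{l\le m}(y-x_l)=0$ with $1\le m\le n$ and all $x_l\ne y$.

By \eqref{rate}, translation by $y-x_l$ moves at most $\Delta t$ points of $I$ out of $I$. As $m\Delta<1$, for some $i_0\in I$ the walk $i_l=i_{l-1}+y-x_l$ stays in $I$. Then \eqref{order} gives $i_0=i_m\prec_k\dots\prec_ki_1\prec_ki_0$, which is impossible.
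\end{proof}

\begin{theorem}\label{sumset}
For every $\gamma>0$ there is a constant $C$ with the following property. If $V$ is an $n$-convex subset of an abelian group, $|V|=K\ge3$, and $n\ge(C\log K)^C$, then
$$
\log(|nV|/K)\ge(1-\gamma)\Phi(K,n).
$$
\end{theorem}

The proof takes four lemmas. Fix integers $a\ge100$ and $\Lambda\ge1000$, and put
\begin{gather*}
\theta=\Lambda^a,\qquad\lambda=\Lambda^{a^2},\qquad n=\lambda^a,\\
s=n/\lambda^2,\qquad\eta=\theta^{-2},\qquad\epsilon=\theta^{-3},\qquad\zeta=\Lambda^4/\lambda.
\end{gather*}
Note that $\zeta\le\epsilon=\eta/\theta$. In Lemmas \ref{support}--\ref{step} we assume that
\begin{equation}\label{hyp}
V\text{ is $n$-convex},\qquad|V|\ge2,\qquad|nV|\le2^\Lambda.
\end{equation}
Call a function $\ell:V\to\R$ \emph{almost affine} if, for all $m\le s$ and $x_i,x_i'\in V$,
$$
\sum_{i\le m}x_i=\sum_{i\le m}x_i'\ \Longrightarrow\ \Big|\sum_{i\le m}\big(\ell(x_i)-\ell(x_i')\big)\Big|\le\zeta m.
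$$

\subsection{Supporting hyperplanes}
\begin{lemma}\label{support}
There are a point $o\in V$, a set $Y\subseteq V$ with $|Y|\ge|V|/\Lambda^3$, and almost affine functions $\ell_y:V\to[-\zeta,\Lambda^3]$, $y\in Y$, such that $\ell_y(y)=0$ and $\ell_y(o)=1$.
\end{lemma}
\begin{proof}
We smooth the indicator of the cone generated by $V-y$, and differentiate it at a point where its slope is large. Put $T=n/\lambda$ and $Q=\lfloor n/3\rfloor$.

\emph{The cone.} For $y\in V$ let $A_y=V-y$. Since $0\in A_y$, the sets $mA_y$ increase with $m$. For $x$ in the group define
$$
F_y(x)=\frac1Q\,\big|\{m:\ Q\le m<2Q,\ x\in mA_y\}\big|.
$$
Then $0\le F_y\le1$, $F_y=1$ on $QA_y$, and
\begin{gather}
F_y(x+v-y)\ge F_y(x)-1/Q\qquad(v\in V),\label{mono}\\
F_y(-x)=0\qquad(x\in QA_y\setminus\{0\}).\label{pointed}
\end{gather}
If \eqref{pointed} failed, then $3Q\le n$ elements of $A_y$, not all zero, would sum to zero, contrary to $n$-convexity.

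\emph{Smoothing.} Since $(1+1/T)^{\Lambda T}\ge2^\Lambda$, by \eqref{hyp} there is an integer $1\le r\le\Lambda T$ with
$$
|(r+1)V|\le(1+1/T)|rV|.
$$
Likewise $(5/4)^{4\Lambda}>2^\Lambda$, so for some $r'=2rj$ with $2\le j\le4\Lambda+1$ we have
\begin{equation}\label{rprime}
|(r'+2r)V|\le\tfrac54|r'V|.
\end{equation}
Here $r'\ge4$ and $r'+2r\le10\Lambda^2T\le Q$.

Let $\nu$ be the uniform distribution on $rV$, let $b_1,b_2$ be independent with law $\nu$, and set
$$
\varphi_y(x)=\E\,F_y(x+b_1+b_2-2ry).
$$
For $v,v'\in V$, both $rV+v$ and $rV+v'$ lie in $(r+1)V$. Hence $\nu$ is within $2/T$, in the $L^1$ norm, of its translate by any $z\in V-V$. Write $\partial_z\varphi(x)=\varphi(x+z)-\varphi(x)$. Applying this observation to one or both of $b_1,b_2$, we get
\begin{equation}\label{smooth}
|\partial_z\varphi_y|\le1/T,\qquad|\partial_z\partial_{z'}\varphi_y|\le4/T^2
\end{equation}
everywhere, for all $z,z'\in V-V$.

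\emph{A point of large slope.} We have $\varphi_y(0)=1$. Let $W$ be uniform on $r'V$, so that $W_y=W-r'y$ is uniform on $r'A_y$. Fix $z\in2rA_y$. Both $r'A_y$ and $z+r'A_y$ lie in $(r'+2r)A_y$. By \eqref{rprime}, $W_y-z\in r'A_y$ with probability at least $3/4$.

Also $\Pr[W_y=z]\le1/5$, because by $n$-convexity two points of $V$ already give $r'+1\ge5$ distinct sums. Now \eqref{pointed} yields
$$
\E\,\varphi_y(-W_y)\le1/4+1/5<1/2.
$$

For every value of $W$ fix a representation $W=w_1+\dots+w_{r'}$ with $w_i\in V$. Choose $l\in[r']$ uniformly and independently, and put
$$
o=w_l,\quad x_y=-\sum_{i\le l}(w_i-y),\quad\kappa_y=\partial_{o-y}\varphi_y(x_y).
$$
The sum of $\kappa_y$ over $l$ telescopes to $\varphi_y(0)-\varphi_y(-W_y)$. Thus $\E\kappa_y\ge1/(2r')$. Since $\kappa_y\le1/T$,
$$
\Pr[\kappa_y\ge1/(4r')]\ge T/(4r')\ge\Lambda^{-3}.
$$
The pair $(W,l)$ does not depend on $y$. We can therefore fix it so that $Y=\{y:\kappa_y\ge1/(4r')\}$ has at least $|V|/\Lambda^3$ elements. For $y\in Y$ we have $1/\kappa_y\le\Lambda^3T$. Define
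$$
\ell_y(v)=\partial_{v-y}\varphi_y(x_y)/\kappa_y.
$$

\emph{Verification.} Clearly $\ell_y(y)=0$ and $\ell_y(o)=1$. By \eqref{smooth}, $\ell_y\le\Lambda^3$, and by \eqref{mono}, $\ell_y\ge-\Lambda^3T/Q\ge-\zeta$. For $z=z_1+\dots+z_m$ with $z_i\in A_y$, telescoping and \eqref{smooth} give
$$
\Big|\partial_z\varphi_y(x_y)-\sum_{i\le m}\partial_{z_i}\varphi_y(x_y)\Big|\le\binom m2\frac4{T^2}.
$$
So the totals of $\ell_y$ over two $m$-tuples with the same sum differ by at most $4\Lambda^3m^2/T$. For $m\le s=T/\lambda$ this is at most $\zeta m$.
\end{proof}

We keep $o$, $Y$, and the functions $\ell_y$ for the next three lemmas.

\subsection{Dimension}
\begin{lemma}\label{dim}
There are an integer $1\le d<\Lambda$, a map $p:V\to[-\Lambda^3,\Lambda^3]^d$, and vectors $c_y\in[-1,1]^d$ such that
\begin{equation}\label{model}
|\ell_y(v)-1-\langle c_y,p(v)\rangle|\le\epsilon\qquad(y\in Y,\ v\in V).
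\end{equation}
Moreover, for every integer $1\le m\le s/\lambda$,
\begin{equation}\label{growth}
|(\lambda m)V|\ge\Lambda^{(a^2-4a)d}\,|mV|.
\end{equation}
\end{lemma}
\begin{proof}
We use the maximal-volume principle for low-rank approximation \cite{GT01}. Consider the $Y\times V$ matrix $A_{y,v}=\ell_y(v)-1$. Its rows are almost affine, its entries are at most $\Lambda^3$ in absolute value, and its column $o$ is zero.

Among the square submatrices $B$ of order $d\le\Lambda$, choose one that maximizes $|\det B|/\epsilon^d$. The empty matrix is allowed and has determinant 1. Since $A_{y,y}=-1$, we have $d\ge1$ and $B$ is invertible. Let $y_1,\dots,y_d$ index its rows and $w_1,\dots,w_d$ its columns. Put
$$
p(v)=(A_{y_i,v})_{i\le d},\qquad c_y=(A_{y,w_1},\dots,A_{y,w_d})B^{-1}.
$$
By Cramer's rule and maximality, the entries of $c_y$ are at most 1 in absolute value, and those of $B^{-1}$ are at most $1/\epsilon$.

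To prove \eqref{growth}, let $\rho=\Lambda^6\theta^3m$ and $H=\lambda/(\Lambda^8\theta^3)$. For $k\in\{0,\dots,H-1\}^d$ consider the translate
$$
mV+\rho\sum_ik_iw_i+\Big(\lambda m-m-\rho\sum_ik_i\Big)o.
$$
The coefficient of $o$ is nonnegative because $\rho dH\le\lambda m/\Lambda$. So the translate lies in $(\lambda m)V$. The total of $p$ over the $\lambda m$ summands of one of its elements is within $m\Lambda^3$ of $\rho Bk$ in every coordinate.

Suppose that the translates for $k$ and $k'$ meet. Since the coordinates of $p$ are almost affine,
$$
\rho\|B(k-k')\|_\infty\le2m\Lambda^3+\zeta\lambda m\le2m\Lambda^4.
$$
Hence $\|k-k'\|_\infty\le(\Lambda/\epsilon)\cdot2m\Lambda^4/\rho=2/\Lambda$, and $k=k'$. We have found $H^d$ disjoint translates, and $H\ge\Lambda^{a^2-4a}$. This proves \eqref{growth}.

Taking $m=1$ and using \eqref{hyp} gives $d<\Lambda$. Submatrices of order $d+1$ therefore took part in the maximization. If $y$ is one of the $y_i$, or $v$ is one of the $w_i$, then $A_{y,v}-\langle c_y,p(v)\rangle=0$. Otherwise this difference equals the determinant of $B$ bordered by row $y$ and column $v$, divided by $\det B$. Maximality gives \eqref{model}.
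\end{proof}

\subsection{Caps and layers}
The count in the next lemma adapts Dudley's argument for approximating convex bodies by polytopes \cite{Dudley74}.

\begin{lemma}\label{caps}
There are disjoint nonempty sets $V_1,\dots,V_J\subseteq Y$, points $y_j\in V_j$, and integers $1\le l_j\le\Lambda$ such that
\begin{gather}
\ell_{y_j}\le l_j\eta\ \text{ on }V_j,\label{in}\\
\ell_{y_j}>(l_j+1)\eta\ \text{ on }V_{j'}\text{ for }j'>j,\label{out}\\
\sum_j|V_j|\ge\frac{|V|}{2\Lambda^3},\qquad J\le\theta^{d-1}\Lambda^{6d}.\label{count}
\end{gather}
\end{lemma}
\begin{proof}
Start with the set $Y$ and remove points greedily. At step $j$, pick any remaining point $y_j$. Let $n_l$ be the number of remaining points with $\ell_{y_j}\le l\eta$. As $1\le n_l\le2^\Lambda$ for all $l\ge1$, there is $l=l_j\le\Lambda$ with $n_{l+1}\le2n_l$. Let $V_j$ consist of the $n_l$ points just counted, and remove all $n_{l+1}$ points with $\ell_{y_j}\le(l+1)\eta$. This gives \eqref{in}, \eqref{out}, and $\sum_j|V_j|\ge|Y|/2$.

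It remains to bound $J$. We have $\|p(v)\|\le\Lambda^{7/2}$, and \eqref{model} with $v=y$ gives $|\langle c_y,p(y)\rangle|\ge1/2$. Thus $\Lambda^{-4}\le\|c_y\|\le\Lambda$. Put $u_y=-c_y/\|c_y\|$. By \eqref{model},
$$
\langle u_y,p(y)-p(v)\rangle\ge(\ell_y(v)-2\epsilon)/\|c_y\|.
$$
Let $y=y_j$ and $y'=y_{j'}$ with $j<j'$. Since $\ell_y(y')>2\eta$ and $\ell_{y'}(y)\ge-\epsilon$,
\begin{align*}
\langle u_y,p(y)-p(y')\rangle&\ge\eta/\Lambda,\\
\langle u_{y'},p(y')-p(y)\rangle&\ge-3\Lambda^4\epsilon.
\end{align*}
For $\tau,\tau'\in[1,2]$ it follows that
\begin{align*}
\|p(y)+\tau u_y&-p(y')-\tau'u_{y'}\|^2\\
&\ge2\langle p(y)-p(y'),\ \tau u_y-\tau'u_{y'}\rangle\\
&\ge2\eta/\Lambda-12\Lambda^4\epsilon\ \ge\ (\theta\Lambda)^{-2}.
\end{align*}

Consider the $J\theta$ points $p(y_j)+(1+i/\theta)u_{y_j}$, where $j\in[J]$ and $0\le i<\theta$. Those with the same $j$ are at least $1/\theta$ apart. So all their pairwise distances are at least $1/(\theta\Lambda)$. They lie in a ball of radius $\Lambda^4$ in $\R^d$, and comparing volumes gives
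$$
J\theta\le(1+2\theta\Lambda^5)^d\le(\theta\Lambda^6)^d.\qedhere
$$
\end{proof}

To obtain the sharp constant we follow a short and a long sumset at the same time. Put
$$
\mu_-=\theta^2,\qquad\mu_+=\lambda^{a-3}\theta^2,
$$
and note that $2\Lambda\mu_+\le s$. For an integer $\Lambda\le k\le2\Lambda$ define
$$
R_k^\pm(V)=|(k\mu_\pm)V|\,/\,|V|.
$$

\begin{lemma}\label{step}
Let $\Lambda<k\le2\Lambda$, and let $d$ be as in Lemma \ref{dim}. Then
\begin{equation}\label{gap}
R_k^+(V)\ge n^{(1-7/a)d}\,R_k^-(V).
\end{equation}
Moreover, there is a nonempty $V'\subseteq V$ such that, for both signs,
\begin{equation}\label{incr}
|V'|\ge\frac{|V|}{\Lambda^{(d-1)a+10d}},\qquad R_{k-1}^\pm(V')\le\frac{R_k^\pm(V)}{\Lambda^{2a-8}}.
\end{equation}
\end{lemma}
\begin{proof}
To get \eqref{gap}, apply \eqref{growth} $a-3$ times and use $(a-3)(a^2-4a)\ge(1-7/a)a^3$.

Let $\mu$ be either of $\mu_\pm$, and put
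$$
m=k\mu,\qquad\rho=\lceil2\Lambda\eta m\rceil,\qquad h=\theta^2/\Lambda^4.
$$
Since $\eta m\ge1$, we have $h\rho\le3m/\Lambda^3\le\mu$. We claim that the layers
$$
\Sigma_{i,j}=i\rho\,o+(m-i\rho)V_j,\qquad0\le i<h,\ j\in[J],
$$
are pairwise disjoint subsets of $mV$. Compare the totals of $\ell_{y_j}$ over the $m$ summands of an element of $\Sigma_{i,j}$ and of an element of $\Sigma_{i',j'}$.

If $i<i'$, the first total is at most $i\rho+\Lambda\eta m$ by \eqref{in}, and the second is at least $i'\rho-\zeta m$. They differ by at least $(\Lambda\eta-\zeta)m>\zeta m$. If $i=i'$ and $j<j'$, then by \eqref{in} and \eqref{out} they differ by at least $(m-i\rho)\eta\ge\eta m/2>\zeta m$. In both cases the two elements are distinct, because $\ell_{y_j}$ is almost affine. This proves the claim.

Since $|\Sigma_{i,j}|\ge|(m-\mu)V_j|$, we obtain
$$
\sum_j|(m-\mu)V_j|\le|mV|/h.
$$
Choose $V'=V_j$ with probability proportional to $|V_j|$. By \eqref{count}, for either sign,
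$$
\E\,R_{k-1}^\pm(V')\le2\Lambda^7\theta^{-2}R_k^\pm(V).
$$
Each of these two random variables exceeds four times this bound with probability at most $1/4$. The event $|V'|<\sum_j|V_j|/(4J)$ also has probability at most $1/4$. Choose $V'$ outside all three events. Then the second inequality in \eqref{incr} holds for both signs, and the first follows from $|V'|\ge|V|/(8\Lambda^3J)$ and \eqref{count}.
\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorem \ref{sumset}]
Assume $\gamma<1$. Choose $a\ge100$ with $24/a\le\gamma/2$, and let $\Lambda=\lfloor n^{1/a^3}\rfloor$. If $C$ is large enough, then
$$
\Lambda\ge\max\{1000,\ 3\log K+2\log n\}
$$
and $a^3\log\Lambda\ge(1-\gamma/2)\log n$. By \eqref{Phiprop}, we may replace $n$ by $\Lambda^{a^3}$ and prove that
\begin{equation}\label{goal}
\Gamma:=\log(|nV|/K)\ge(1-24/a)\,\Phi(K,n).
\end{equation}
If $|nV|>2^\Lambda$, then $\Gamma\ge2\log K+2\log n$ and we are done. Otherwise \eqref{hyp} holds for every subset of $V$ with at least two points.

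Put $V^{(0)}=V$. As long as $|V^{(i)}|\ge2$ and $i<\Lambda$, apply Lemma \ref{step} to $V^{(i)}$ with $k=2\Lambda-i$. Call the resulting dimension $d_i$ and the resulting subset $V^{(i+1)}$. Write
$$
r_i^\pm=R^\pm_{2\Lambda-i}(V^{(i)}),\qquad g=\Lambda^{2a-8}.
$$
Then $1\le r_i^\pm\le2^\Lambda$ and $r_{i+1}^\pm\le r_i^\pm/g$. Since $g\ge4$, the process stops after $L\le\Lambda/2$ steps, and so $|V^{(L)}|=1$.

Let $d=d_i$ be the largest of the dimensions. We use the long sumset before step $i$, inequality \eqref{gap} at step $i$, and the short sumset afterwards:
$$
\frac{|nV|}K\ge r_0^+\ge g^ir_i^+\ge g^in^{(1-7/a)d}r_i^-\ge g^Ln^{(1-7/a)d}.
$$
On the other hand, \eqref{incr} gives
$$
\log K\le L\big((d-1)a+10d\big)\log\Lambda.
$$
Eliminating $L$, we obtain
\begin{equation}\label{almost}
\Gamma\ge\frac{(2a-8)\log K}{(d-1)a+10d}+\Big(1-\frac7a\Big)d\log n.
\end{equation}
If $d\ge2$, the denominator is at most $(d-1)(a+20)$, and \eqref{goal} follows.

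If $d=1$, then \eqref{almost} gives $\Gamma\ge(a/6)\log K$. We combine this with a second bound. Take three points of $V$, and suppose that two different multisets of $n$ of these points have the same sum. After cancelling common terms, one side involves only one of the three points, which contradicts $n$-convexity. Hence $|nV|\ge\binom{n+2}2$, and $\Gamma\ge2\log n-\log K-1$. Averaging the two bounds with weights $18/a$ and $1-18/a$ gives
$$
\Gamma\ge2\log K+2(1-18/a)\log n-1.
$$
Since $\log n\ge a^3$, this implies \eqref{goal} by \eqref{Phiprop}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For the lower bound take $n=\lceil1/\Delta\rceil-1\ge1/(2\Delta)$. If $C$ is large, Proposition \ref{reduce} and Theorem \ref{sumset} give
$$
\log(t^*/K)\ge(1-\gamma/2)\Phi(K,n)-\log e.
$$
By \eqref{Phiprop}, this is at least $(1-\gamma)\Phi(K,1/\Delta)$ for large $C$.

For the upper bound, let $d$ attain the minimum in $\Phi(K,1/\Delta)$. By \eqref{Phiprop}, $d\le2+2\log K$. Hence $\log(12d)\le\gamma\log(1/\Delta)$ for large $C$, and Proposition \ref{ach} gives
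\begin{align*}
\log(t^*/K)&\le\Phi(K,1/\Delta)+d\log(12d)\\
&\le(1+\gamma)\Phi(K,1/\Delta).\qedhere
\end{align*}
\end{proof}

\section{Sets of Integers without Long Averages}\label{sec:5}
\subsection{Problem Statement}
Let $b_n(M)$ be the largest size of a subset of $[M]$ in which $x_1+\dots+x_n=ny$ has only the solutions $x_1=\dots=x_n=y$. The variables are not required to be distinct. Put
$$
\Psi_d=\frac{2\log M+(d-1)^2\log n}{d+1},\qquad\Psi(M,n)=\min_{d\ge2}\Psi_d.
$$

\begin{theorem}\label{behrend}
For every $\gamma>0$ there is a constant $C$ such that for all $M\ge2$ and $(C\log M)^C\le n\le M$,
$$
1-\gamma\le\frac{\log\big(M/b_n(M)\big)}{\Psi(M,n)}\le1+\gamma.
$$
In particular, if $M\to\infty$, $\log n/\log\log M\to\infty$, and $\log n/\log M\to0$, then
$$
b_n(M)=M\cdot2^{-(2\sqrt2+o(1))\sqrt{\log M\log n}}.
$$
\end{theorem}

\subsection{Construction and Converse}
\begin{proof}
Assume $\gamma<1$. Write $K=b_n(M)$ and $x=\log(M/K)\ge0$.

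We first recall Behrend's construction \cite{Behrend46}. Let $D=d-1$, and for $w\in\{0,\dots,b-1\}^D$ form the integer
$$
1+\sum_{i=1}^Dw_i(nb)^{i-1}+\|w\|^2(nb)^D\ \le\ Dn^Db^{D+2}.
$$
The constant 1 cancels from the equation, and a sum of $n$ digit vectors produces no carries in base $nb$. So a solution among these integers gives a solution among the vectors $(w,\|w\|^2)$, which is trivial by strict convexity.

Let $b_0=(M/(Dn^D))^{1/(D+2)}$. Taking $b=\lfloor b_0\rfloor$, or a single point if $b_0<1$, we obtain $K\ge(b_0/2)^D$. Therefore $x\le\Psi_d+2D$. As $\Psi_d\ge(D/3)\log n$, it follows that
$$
x\le(1+6/\log n)\,\Psi(M,n),
$$
which proves the upper bound.

For the converse, suppose first that $K\le2$. Then $x\ge\log M-1$ while $\Psi(M,n)\le\Psi_2\le\log M$, and the claim holds for large $C$.

Now let $K\ge3$, and let $V$ be an extremal set. Since $|nV|\le nM$, Theorem \ref{sumset} with $\gamma/2$ gives, for some $d\ge2$,
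$$
x+\log n\ge\Big(1-\frac\gamma2\Big)\Big(\frac{2(\log M-x)}{d-1}+d\log n\Big).
$$
Using $(1-\gamma/2)d-1\ge(1-\gamma)(d-1)$ and $x\ge0$, we get
$$
\frac{d+1}{d-1}\,x\ge(1-\gamma)\Big(\frac{2\log M}{d-1}+(d-1)\log n\Big).
$$
Thus $x\ge(1-\gamma)\Psi_d\ge(1-\gamma)\Psi(M,n)$.

Finally, if $\log n=o(\log M)$, the minimum of $\Psi_d$ is attained at $d\sim\sqrt{2\log M/\log n}$, and it is asymptotic to $2\sqrt{2\log M\log n}$.
\end{proof}

\end{document}
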